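Claude

*Autonomous unpublished manuscript*

*Article*

# Gap-Free Global Linear Convergence of a Riemannian Newton Trust-Region Method with Line Search for Eigenvalue Problems and Commuting Pairs

## Abstract

We study the Riemannian trust-region method with backtracking line search (RTR-LS), using exact Hessians and the exponential or polar retraction. For three matrix problems with exactly solved subproblems, we prove that it reduces $f-\min f$ by a factor $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations from every starting point. The constant depends neither on the norm nor on the eigenvalue gaps of the data. It is $O(p)$ for the Rayleigh quotient on $p$-dimensional subspaces of $\mathbb R^n$ and $O(p^6\log^3(2p))$ for the Brockett cost with weights $1,\dots,p$, independently of $n$. It is $O(n^{12})$ for the orthogonal joint diagonalization of two commuting symmetric $n\times n$ matrices. For the first two problems, a randomized Krylov subproblem solver gives, with high probability and up to logarithms, the square-root dependence on accuracy and gap known for the Lanczos method. Adding a linear term to the Rayleigh quotient already destroys the uniform bound.

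**Keywords:** Riemannian optimization; trust-region method; line search; iteration complexity; Brockett cost; joint diagonalization

**MSC:** 90C30; 65K10; 90C26; 65F15

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathcal M} f(x) \tag{1}$$

for a smooth function on a compact Riemannian manifold. We treat three instances with orthogonality constraints: the Brockett cost, the Rayleigh quotient, and the joint diagonalization cost of independent component analysis (ICA).

Riemannian trust-region methods [1–3] are a standard tool for (1). Following Nocedal and Yuan [4], Yuan and Yan [5] backtrack along a rejected step instead of solving a new subproblem. They prove that $\liminf_k\|\operatorname{grad}f(x_k)\|=0$ and test the method on these three problems. They leave open whether its radius can contract too aggressively and how much the backtracking costs. Both questions are part of a larger one: how many iterations are needed to approach the global minimum?

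The bounds known to us are polynomial either in the inverse accuracy or in the conditioning. The general estimates of Boumal, Absil and Cartis [6] are of the first kind. Goyens and Royer [7] obtain a logarithmic dependence on accuracy for strict saddle functions, but their bounds contain negative powers of the strict saddle parameters, which vanish with the eigenvalue gaps. The fast rates of Rebjock and Boumal [8] at non-isolated minima are local. Steepest descent for the block Rayleigh quotient has a gap-dependent linear rate and a gap-free algebraic rate [9].

Specialized eigensolvers, such as Jacobi's method, do have gap-free linear rates [10]. For joint diagonalization, He and Kressner [11] noted that no optimization-based method was known to converge to a global minimizer. They obtained guarantees by diagonalizing random linear combinations instead.

We show that the general-purpose method needs neither polynomial dependence. Our contributions are the following.

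1. We give two scale-invariant conditions under which RTR-LS converges linearly to the global minimum value from every point (Theorem 1). They also bound the radius from below and the number of backtracking steps per iteration from above.
2. We verify these conditions, with constants independent of the data matrices, for the Brockett cost with distinct positive weights, the block Rayleigh quotient, and the joint diagonalization of a commuting pair on the orthogonal group (Theorems 2–4).
3. For the two eigenvalue problems, we bound the total number of Hessian-vector products by a Lanczos-type quantity (Theorem 5). Lower bounds show the limits of these results (Proposition 1).

For convex and geodesically convex problems, condition-free trust-region bounds have been derived from multiplicative stability of the Hessian [12,13]. Our second condition plays the same role, but it must hold at saddle points and where curvature changes sign. We verify it by writing the error as a squared seminorm and using a product rule for commutators.

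All results assume exact arithmetic and the exact Hessian. They do not cover the symmetric rank-one (SR1) models implemented in [5], or plain truncated conjugate gradients, which cannot leave a critical point.

## 2. Preliminaries

For matrices, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $[P,Q]=PQ-QP$. Eigenvalues are listed in increasing order.

**Definition 1** ([2]). *A retraction $R$ is of second order if every curve $t\mapsto R_x(td)$ has zero covariant acceleration at $t=0$.*

All retractions below are of second order. The quadratic Taylor polynomial of $f\circ R_x-f(x)$ is therefore

$$\phi_x(d)=\ell_x(d)+h_x(d),\qquad \ell_x(d)=\langle\operatorname{grad}f(x),d\rangle,\qquad h_x(d)=\tfrac12\langle\operatorname{Hess}f(x)[d],d\rangle .$$

We compare the error with the decrease that this model offers on the unit ball, a criticality measure used in [14]:

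$$\delta(x)=f(x)-\min_{\mathcal M}f,\qquad \eta(x)=-\min_{\|d\|\le1}\phi_x(d).$$

We omit $x$ when it is clear.

**Lemma 1.** *Let $\phi=\ell+h$ be the sum of a linear and a quadratic form on a Euclidean space, and let $\eta=-\min_{\|d\|\le1}\phi(d)$. Then, for all $d$ and all $\Delta>0$,*

$$\phi(d)\ge-\eta\max\{1,\|d\|^2\},\qquad h(d)\ge-\eta\|d\|^2,\qquad \min_{\|s\|\le\Delta}\phi(s)\le-\eta\min\{1,\Delta^2\}.$$

**Proof.** Changing the sign of $d$ if necessary gives $\ell(d)\le0$ without increasing $\phi(d)$. Then $\phi(d)\le h(d)$, and $\phi(td)\le t^2\phi(d)$ for $0\le t\le1$. The three claims follow by rescaling. □

Next, consider a symmetric matrix

$$B=\begin{pmatrix}B_1&F^\top\\F&B_2\end{pmatrix},\qquad B_1\in\mathbb R^{k\times k}.$$

For $Y$ of the same size as $F$, put

$$\mathcal BY=B_2Y-YB_1,\qquad \psi(Y)=2\langle F,Y\rangle+\langle Y,\mathcal BY\rangle .$$

For orthonormal families $u_i$ and $v_i$, let $b_i=u_i^\top Fv_i$ and $a_i=u_i^\top B_2u_i-v_i^\top B_1v_i$. Then

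$$\psi\Big(\sum_i t_iu_iv_i^\top\Big)=\sum_i(2b_it_i+a_it_i^2). \tag{2}$$

Rotating each $(v_i,0)$ toward $(0,u_i)$ by an angle $\vartheta_i$ changes the trace of $B$ on the subspace $\mathbb R^k\oplus0$ by

$$\sum_i(b_i\sin2\vartheta_i+a_i\sin^2\vartheta_i). \tag{3}$$

**Lemma 2.** *There is a matrix $Y=\sum_{i\le r}Y_i$ with $r\le k$, $\|Y_i\|\le1$ and $\|Y\|_2\le1$ such that*

$$\operatorname{tr}B_1-\sum_{j\le k}\lambda_j(B)\le-\psi(Y)=-\sum_i\psi(Y_i).$$

**Proof.** Take principal vectors and angles between $\mathbb R^k\oplus0$ and an invariant subspace for the $k$ smallest eigenvalues. Then (3) equals $\sum_{j\le k}\lambda_j(B)-\operatorname{tr}B_1$.

With $\psi_i(t)=2b_it+a_it^2$, the $i$th term of (3) is $\cos^2\vartheta_i\,\psi_i(\tan\vartheta_i)$. By Lemma 1, and by continuity at $\pi/2$, this is at least $\min_{|t|\le1}\psi_i(t)$. Let $t_i$ attain the minimum, and set $Y_i=t_iu_iv_i^\top$. □

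The Brockett cost involves a weighted version of $\psi$. The next lemma removes the weights by means of a classical identity for Cauchy matrices.

**Lemma 3.** *Let $\mathcal N$ be a self-adjoint positive definite operator on the matrices $Y$, with distinct eigenvalues $\sigma_1,\dots,\sigma_r$. Suppose that*

$$2\langle F,\mathcal NY\rangle+\langle\mathcal NY,\mathcal BY\rangle\ge-\eta(1+2\|Y\|^2)\quad\text{for all }Y. \tag{4}$$

*Then $\psi(Y)\ge-\eta\big(\sum_i\sigma_i^{-1}+2\langle Y,\mathcal N^{-1}Y\rangle\big)$ for all $Y$.*

**Proof.** Split $Y=\sum_iY_i$ along the eigenspaces of $\mathcal N$. Applying (4) to all combinations $\sum_it_iY_i$ shows that the symmetric matrix with entries

$$G_{00}=\eta,\qquad G_{0i}=\sigma_i\langle F,Y_i\rangle,\qquad G_{ij}=\tfrac12(\sigma_i+\sigma_j)\langle Y_i,\mathcal BY_j\rangle+2\eta\langle Y_i,Y_j\rangle$$

is positive semidefinite.

The matrix $P=[2/(\sigma_i+\sigma_j)]$ is positive definite, being the Gram matrix of the functions $\sqrt2e^{-\sigma_it}$ on $(0,\infty)$. With $z_i=1/\sigma_i$ and $Z=\operatorname{diag}(z)$, we have $ZP+PZ=2zz^\top$. Multiplying by $P^{-1}$ and taking traces gives $z^\top P^{-1}z=\sum_iz_i$. Hence

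$$P'=\begin{pmatrix}\sum_iz_i&z^\top\\z&P\end{pmatrix}\succeq0 .$$

The claim is the inequality $\langle G,P'\rangle\ge0$. □

## 3. Riemannian Trust-Region Method with Backtracking Line Search

Write $\phi_k=\phi_{x_k}$. The trial step $d_k$ is a global solution of

$$\min\{\phi_k(d):d\in\mathcal V_k,\ \|d\|\le\Delta_k\}, \tag{5}$$

where $\mathcal V_k\subseteq T_{x_k}\mathcal M$ is a subspace such that

$$\min\{\phi_k(d):d\in\mathcal V_k,\ \|d\|\le1\}\le-\eta(x_k)/8. \tag{6}$$

The whole tangent space satisfies (6), and we then speak of *exact subproblems*. Section 4.3 gives a cheaper choice. Algorithm 1 is the framework of [5] with this model and step.

---

**Algorithm 1** RTR-LS with the exact Hessian

Choose $x_0\in\mathcal M$, $0<\Delta_0\le\Delta_{\max}$, $0<c_2<c_3<1<c_1$, $0<\theta<1$ and $0<\alpha_1\le\alpha_2<1$. For $k=0,1,\dots$:

1. Solve (5). Stop if $\phi_k(d_k)=0$. Otherwise put $\rho_k=\big(f(R_{x_k}(d_k))-f(x_k)\big)/\phi_k(d_k)$.
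2. If $\rho_k\ge\theta$, set $x_{k+1}=R_{x_k}(d_k)$ and choose $\Delta_{k+1}\in[\Delta_k,\min\{c_1\Delta_k,\Delta_{\max}\}]$.
3. If $0<\rho_k<\theta$, set $x_{k+1}=R_{x_k}(d_k)$ and choose $\Delta_{k+1}\in[c_2\|d_k\|,c_3\Delta_k]$.
4. If $\rho_k\le0$, start from $t=1$ and multiply $t$ by factors in $[\alpha_1,\alpha_2]$ until $f(R_{x_k}(td_k))<f(x_k)$. Set $x_{k+1}=R_{x_k}(td_k)$ and choose $\Delta_{k+1}\in\{t\|d_k\|,c_3\Delta_k\}$.

---

An iteration is *successful* if $\rho_k\ge\theta$. If the algorithm stops, we regard the sequence as constant from then on. The letters $C$ and $c$ denote positive constants that depend at most on the numerical parameters of Algorithm 1.

**Lemma 4.** *Let $\beta=1+8\max\{1,\Delta_{\max}^2\}$, and let $s=td_k$ with $0<t\le1$. Then*

$$-\phi_k(d_k)\ge\tfrac18\eta(x_k)\min\{1,\Delta_k^2\},\qquad |h_{x_k}(s)|+\eta(x_k)\|s\|^2\le-\beta\phi_k(s). \tag{7}$$

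**Proof.** The first inequality follows from (6) and Lemma 1 on $\mathcal V_k$.

Put $\ell=\ell_{x_k}(d_k)$ and $h=h_{x_k}(d_k)$. The function $t\mapsto\phi_k(td_k)$ attains its minimum over $[-1,1]$ at $t=1$, so $\ell\le0$ and $\ell+2h\le0$. For either sign of $h$, it follows that $-\phi_k(s)=-t\ell-t^2h\ge t^2|h|$. Moreover,

$$-\phi_k(s)\ge-t^2\phi_k(d_k)\ge\frac{\eta(x_k)\|s\|^2}{8\max\{1,\Delta_{\max}^2\}} .$$

Combining these two estimates gives the second inequality. □

### The Analysis of Convergence

The following assumptions are unchanged when $f$ is multiplied by a positive number.

**Assumption 1.** *There is $\Gamma\ge1$ such that $\delta(x)\le\Gamma\eta(x)$ for all $x\in\mathcal M$.*

**Assumption 2.** *There is $K\ge1$ such that, for all $x\in\mathcal M$ and $\|d\|\le1/K$,*

$$f(R_x(d))-f(x)-\phi_x(d)\le K\|d\|\big(|h_x(d)|+\eta(x)\|d\|^2\big).$$

**Lemma 5.** *Under Assumptions 1 and 2, $\Delta_k\ge c/K$ for all $k$, and each iteration uses at most $C\ln(2K)$ backtracking steps.*

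**Proof.** Let $\Delta_*=(1-\theta)/(\beta K)$, and consider an iteration at which the algorithm does not stop. If $s=td_k$ with $0<t\le1$ and $\|s\|\le\Delta_*$, then Assumption 2 and (7) give

$$f(R_{x_k}(s))-f(x_k)\le\theta\phi_k(s)\le\theta t^2\phi_k(d_k)<0 .$$

Thus an unsuccessful iteration has $\Delta_k\ge\|d_k\|>\Delta_*$, and every trial rejected in Step 4 is longer than $\Delta_*$. By induction, $\Delta_k\ge\min\{\Delta_0,c_2\Delta_*,\alpha_1\Delta_*\}$. Step 4 ends after at most $1+\ln(\Delta_{\max}/\Delta_*)/\ln(1/\alpha_2)$ reductions. □

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $0<\varepsilon\le1/2$. For every $x_0$, Algorithm 1 with steps satisfying (5) and (6) gives*

$$\delta(x_k)\le\varepsilon\,\delta(x_0)\qquad\text{for all }k\ge CK^2\Gamma\ln(1/\varepsilon).$$

**Proof.** If the algorithm stops, then $\eta=0$ by (7), and $\delta=0$ by Assumption 1. The error never increases. At a successful iteration, (7), Lemma 5 and Assumption 1 give

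$$\delta(x_{k+1})\le\Big(1-\frac{c}{K^2\Gamma}\Big)\delta(x_k).$$

Suppose that $\delta(x_k)>\varepsilon\delta(x_0)$, and that $j$ of the first $k$ iterations were successful. Then $j\le CK^2\Gamma\ln(1/\varepsilon)$.

Every other iteration multiplies the radius by at most $q=\max\{c_3,\alpha_2\}<1$. Hence $c/K\le\Delta_k\le\Delta_0c_1^{\,j}q^{k-j}$, which gives $k\le C(j+\ln(2K))$. □

The next lemma reduces Assumption 2 to an estimate for a residual.

**Lemma 6.** *Let $\Lambda\ge1$. Suppose that, for every $x$ and $\|d\|\le1/\Lambda$, there are vectors $r_m$ in a semi-inner product space such that*

$$\delta(R_x(td))=\Big\|\sum_{m\ge0}t^mr_m\Big\|^2\qquad(|t|\le1).$$

*Suppose also that, with $\nu=\|r_1\|+\|d\|\,\|r_0\|$,*

$$\|r_2\|\le\Lambda\|d\|\nu,\qquad \sum_{m\ge3}\|r_m\|\le\Lambda\|d\|^2\nu . \tag{8}$$

*Then*

$$\nu^2\le4h_x(d)+20\Lambda^2\delta(x)\|d\|^2, \tag{9}$$

*and Assumption 1 implies Assumption 2 with $K=200\Lambda^3\Gamma$.*

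**Proof.** Comparing Taylor coefficients gives $\delta=\|r_0\|^2$, $\ell(d)=2\langle r_0,r_1\rangle$ and $h(d)=\|r_1\|^2+2\langle r_0,r_2\rangle$. Therefore

$$\nu^2\le2h(d)+4\Lambda\|d\|\sqrt\delta\,\nu+2\delta\|d\|^2\le2h(d)+\tfrac12\nu^2+10\Lambda^2\delta\|d\|^2,$$

which proves (9). Let $\bar r=\sum_{m\ge3}r_m$. By (8) and $\Lambda\|d\|\le1$,

$$f(R_x(d))-f(x)-\phi_x(d)=2\langle r_0,\bar r\rangle+2\langle r_1,r_2+\bar r\rangle+\|r_2+\bar r\|^2\le10\Lambda\|d\|\nu^2 .$$

Insert (9) and use $\delta\le\Gamma\eta$. □

By summing a geometric series, (8) holds with $\Lambda=2a^3b$ whenever $a,b\ge1$ and

$$\|r_m\|\le b\,a^m\|d\|^{m-1}\nu\qquad(m\ge2). \tag{10}$$

## 4. Applications in Matrix Optimization

### 4.1. Settings

The Stiefel manifold $\mathrm{St}(n,p)=\{X\in\mathbb R^{n\times p}:X^\top X=I\}$, with $n\ge2$, carries the Euclidean metric. Complete $X$ to an orthogonal matrix $Q=[X,X_\perp]$. A tangent vector has the form $d=X\Omega_0+X_\perp Y$ with $\Omega_0$ skew-symmetric. Put

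$$\Omega_1=\begin{pmatrix}\Omega_0&0\\0&0\end{pmatrix},\qquad \Omega_2=\begin{pmatrix}0&0\\Y&0\end{pmatrix},\qquad \Omega_3=-\Omega_2^\top,\qquad \Omega=\Omega_1+\Omega_2+\Omega_3 .$$

These four matrices have spectral norm at most $\|d\|$.

Throughout this section, $R$ is the exponential map or the polar retraction $(X+d)(I+d^\top d)^{-1/2}$ [2,3]. In both cases, $R_X(d)$ consists of the first $p$ columns of $QU$ for an orthogonal matrix $U$.

- For the exponential map, $U=e^{\Omega+\Omega_1}e^{-\Omega_1}$. Indeed, replacing $d$ by $td$ gives a curve that satisfies the geodesic equation $\ddot X=-X\dot X^\top\dot X$.
- For the polar retraction, $U=V(V^\top V)^{-1/2}$ with $V=I+\Omega_1+\Omega_2+(I-\Omega_1)^{-1}\Omega_3$. Indeed, the two block columns of $V$ are mutually orthogonal, and the first is $Q^\top(X+d)$.

Both expressions are compositions of fixed convergent power series. Hence there is an absolute constant $a_0\ge1$ such that, for $\|d\|<1/a_0$,

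$$U=I+\Omega+\sum_{m\ge2}U_m . \tag{11}$$

Here $U_m$ is a linear combination of products of $m$ factors from $\{\Omega_1,\Omega_2,\Omega_3\}$, and the absolute values of its coefficients sum to at most $a_0^m$.

In Theorems 2–4, the *iteration bound* is the number of iterations that suffices in Theorem 1, for every starting point and all steps satisfying (5) and (6).

### 4.2. Problems and Results

#### 4.2.1. The Brockett Cost on the Stiefel Manifold

Let $A$ be symmetric with eigenvalues $\lambda_1\le\dots\le\lambda_n$, and let

$$f(X)=\operatorname{tr}(X^\top AXN),\qquad N=\operatorname{diag}(\mu_1,\dots,\mu_p),\qquad \mu_1>\dots>\mu_p>\mu_{p+1}:=0 .$$

Put $\omega=\min_{k\le p}(\mu_k-\mu_{k+1})$ and $\kappa=\mu_1/\omega$. Let $S$ be the sum of the reciprocals of the *distinct* numbers $\mu_j-\mu_l$ with $j<l\le p+1$. These quantities depend only on the weights, and $\mu_1S\le\kappa p(1+\ln p)$.

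**Theorem 2.** *For every $n$ and every symmetric $A$, Assumptions 1 and 2 hold with $\Gamma=6\mu_1S$ and $K=C\kappa^{3/2}\Gamma$. The iteration bound is $C(\kappa\mu_1S)^3\ln(1/\varepsilon)$. For the weights $p,\dots,1$, it is at most*

$$Cp^6(1+\ln p)^3\ln(1/\varepsilon).$$

**Proof.** We may take $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. With $x_j$ denoting the columns of $X$, Ky Fan's principle gives

$$\delta(X)=\sum_{k\le p}(\mu_k-\mu_{k+1})\delta_k,\qquad \delta_k=\sum_{j\le k}(x_j^\top Ax_j-\lambda_j)\ge0 . \tag{12}$$

Since $R_X(d)=X+d-\frac12Xd^\top d+O(\|d\|^3)$, the model is

$$\phi_X(d)=2\operatorname{tr}(d^\top AXN)+\operatorname{tr}(d^\top AdN)-\operatorname{tr}(d^\top d\,X^\top AXN). \tag{13}$$

*Step 1: Assumption 1.* We evaluate (13) in two kinds of direction.

Case I: Take $k=p$, $B=Q^\top AQ$ and $d=X_\perp Y$. Put $\mathcal NY=YN$.

Case II: Take $k<p$ and $B=X^\top AX$. Split $N=\operatorname{diag}(N_1,N_2)$ after index $k$, and put

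$$d=X\begin{pmatrix}0&-Y^\top\\Y&0\end{pmatrix},\qquad \mathcal NY=YN_1-N_2Y .$$

In both cases, (13) equals $2\langle F,\mathcal NY\rangle+\langle\mathcal NY,\mathcal BY\rangle$, and $\|d\|^2\le2\|Y\|^2$. Lemma 1 therefore gives (4).

The operator $\mathcal N$ multiplies each entry in column $j$ of $Y$ by a number $\mu_j-\mu_l\ge\mu_j-\mu_{k+1}$. If $\|Y\|_2\le1$, all columns of $Y$ have norm at most one, so

$$\langle Y,\mathcal N^{-1}Y\rangle\le\sum_{j\le k}(\mu_j-\mu_{k+1})^{-1}\le S .$$

Lemmas 2 and 3 now give $\operatorname{tr}B_1-\sum_{j\le k}\lambda_j(B)\le3S\eta$.

In Case I, this says that $\delta_p\le3S\eta$. Let $\hat\lambda_j$ be the eigenvalues of $X^\top AX$, so that $\hat\lambda_j\ge\lambda_j$ by interlacing. Case II gives

$$\delta_k\le3S\eta+\sum_{j\le k}(\hat\lambda_j-\lambda_j)\le3S\eta+\delta_p\le6S\eta .$$

By (12), $\delta\le6\mu_1S\eta$.

*Step 2: The error as a squared seminorm.* Put $\lambda_{n+1}=\lambda_n$ and $\tau_k=(\lambda_k+\lambda_{k+1})/2$. Let $\Pi_k$ be the projector onto the first $k$ coordinates. For $Z\in\mathbb R^{n\times n}$, define

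$$\|Z\|_A^2=\sum_{k\le p}(\mu_k-\mu_{k+1})\big\||A-\tau_kI|^{1/2}[\Pi_k,Z]\big\|^2 .$$

The rows and columns of $Q$ are unit vectors, so

$$\big\||A-\tau_kI|^{1/2}[\Pi_k,Q]\big\|^2=\sum_{j\le k<i}(\lambda_i-\tau_k)Q_{ij}^2+\sum_{i\le k}(\tau_k-\lambda_i)\Big(1-\sum_{j\le k}Q_{ij}^2\Big)=\delta_k .$$

Thus $\delta(X)=\|Q\|_A^2$, and likewise $\delta(R_X(d))=\|QU\|_A^2$.

Let $\bar\lambda_i=\min\{\lambda_i,\lambda_{p+1}\}$ and $\bar A=\operatorname{diag}(\bar\lambda_i)$. Define two further seminorms by

$$|Z|^2=\sum_{i,j}|\bar\lambda_i-\bar\lambda_j|Z_{ij}^2=\sum_{k\le p}(\lambda_{k+1}-\lambda_k)\|[\Pi_k,Z]\|^2,\qquad |Z|_+=\|(A-\bar A)^{1/2}Z\Pi_p\| .$$

The product rule for commutators gives

$$|ZZ'|\le|Z|\,\|Z'\|_2+\|Z\|_2|Z'|,\qquad |Z^\top|=|Z|. \tag{14}$$

We claim that

$$\tfrac\omega2\big(|Z|^2+|Z|_+^2\big)\le\|Z\|_A^2\le\mu_1\big(|Z|^2+|Z|_+^2\big). \tag{15}$$

Compare the coefficients of $Z_{ij}^2$ in $|Z|^2+|Z|_+^2$ and in $\|Z\|_A^2$. If $j<i$ and $j\le p$, they are

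$$\lambda_i-\lambda_j\qquad\text{and}\qquad\sum_{k=j}^{\min\{i-1,p\}}(\mu_k-\mu_{k+1})(\lambda_i-\tau_k).$$

If $i<j$ and $i\le p$, then with $j'=\min\{j,p+1\}$ they are

$$\lambda_{j'}-\lambda_i\qquad\text{and}\qquad\sum_{k=i}^{j'-1}(\mu_k-\mu_{k+1})(\tau_k-\lambda_i).$$

In all other cases both vanish. Each factor $|\lambda_i-\tau_k|$ above is at most the first coefficient, which proves the upper bound in (15). The lower bound follows by keeping only the term $k=j$ or $k=j'-1$, respectively.

*Step 3: Assumption 2.* We apply Lemma 6 in the seminorm $\|\cdot\|_A$, with $r_0=Q$, $r_1=Q\Omega$ and $r_m=QU_m$. Put $\nu'=\sqrt{2/\omega}\,\nu$. Writing $\Omega=Q^\top(Q\Omega)$ and using (14) and (15), we obtain

$$|\Omega_i|\le|\Omega|\le|Q\Omega|+\|d\|\,|Q|\le\nu' . \tag{16}$$

Let $w$ be a product of $m$ factors $\Omega_i$. By (14) and (16), $|Qw|\le(m+1)\|d\|^{m-1}\nu'$.

To estimate $|Qw|_+$, rewrite the first factor of $w$ using one of the identities

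$$Q\Omega_1=Q\Pi_p\Omega_1,\qquad Q\Omega_3=Q\Pi_p\Omega_3,\qquad Q\Omega_2=Q\Omega\Pi_p-Q\Pi_p\Omega_1 .$$

This gives $|Qw|_+\le\|d\|^{m-1}\big(|Q\Omega|_++\|d\|\,|Q|_+\big)\le\|d\|^{m-1}\nu'$. By (15),

$$\|Qw\|_A\le(m+2)\sqrt{2\kappa}\,\|d\|^{m-1}\nu .$$

Together with (11), this proves (10) with $b=\sqrt\kappa$ and an absolute constant $a\ge a_0$. Lemma 6 applies with $\Lambda=C\sqrt\kappa$, and Theorem 1 gives the iteration bound.

For the weights $p,\dots,1$, we have $\kappa=\mu_1=p$ and $S=\sum_{j\le p}1/j\le1+\ln p$. □

#### 4.2.2. The Rayleigh Quotient on the Sphere and the Grassmann Manifold

Let $1\le p<n$, and regard $f(X)=\operatorname{tr}(X^\top AX)$ as a function of the column space of $X$. The tangent vectors are $d=X_\perp Y$, with the same norm and retractions as above. For $p=1$, the discussion also covers $x^\top Ax$ on the sphere.

**Theorem 3.** *For every $n$ and every symmetric $A$, Assumptions 1 and 2 hold with $\Gamma=p$ and $K=2$. The iteration bound is $Cp\ln(1/\varepsilon)$.*

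**Proof.** With $B=Q^\top AQ$ and $k=p$, formula (13) for $N=I$ gives $\phi_X(X_\perp Y)=\psi(Y)$. Lemma 2 yields $\delta\le-\sum_i\psi(Y_i)\le p\eta$.

Now let $\|d\|\le1$, and let $Y=\sum_is_iu_iv_i^\top$ be a singular value decomposition. The model value is (2) with $t_i=s_i$. The change in $f$ is (3), with $\vartheta_i=s_i$ for the exponential map and $\vartheta_i=\arctan s_i$ for the polar retraction. In both cases,

$$|\sin2\vartheta_i-2s_i|\le2s_i^3,\qquad 0\le s_i^2-\sin^2\vartheta_i\le s_i^4 .$$

Since $\psi(\pm u_iv_i^\top)\ge-\eta$, we have $2|b_i|\le a_i+\eta$, and in particular $a_i\ge-\eta$. Hence

$$f(R_X(d))-f(X)-\phi_X(d)\le\sum_i\big((a_i+\eta)s_i^3+\eta s_i^4\big)\le\|d\|\big(h_X(d)+2\eta\|d\|^2\big).$$

This is Assumption 2 with $K=2$. □

#### 4.2.3. Independent Component Analysis with Two Matrices

Let $A_1,A_2$ be commuting symmetric matrices, such as two symmetrized lagged covariances of a whitened, noise-free ICA model. On the orthogonal group $\mathrm{St}(n,n)$, consider

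$$f(X)=-\sum_{i=1}^2\|\operatorname{diag}(X^\top A_iX)\|^2 .$$

**Theorem 4.** *For every commuting symmetric pair, Assumptions 1 and 2 hold with $\Gamma=2n^4$ and $K=Cn^4$. The iteration bound is $Cn^{12}\ln(1/\varepsilon)$.*

**Proof.** Split $M_i=X^\top A_iX=D_i+E_i$ into its diagonal and off-diagonal parts. Letters without a subscript denote pairs, with the product inner product. The norm $\|M\|$ does not depend on $X$, and a joint diagonalizer exists, so $\delta=\|E\|^2$. For $d=X\Omega$, expanding $e^{-\Omega}M_ie^{\Omega}$ gives

$$h(X\Omega)=\sum_i\Big(\langle[D_i,\Omega],[M_i,\Omega]\rangle-\|\operatorname{diag}[M_i,\Omega]\|^2\Big). \tag{17}$$

*Step 1: Coordinate rotations.* For $j\ne l$, define $v,e\in\mathbb R^2$ by $v_i=(M_i)_{jj}-(M_i)_{ll}$ and $e_i=(M_i)_{jl}$. Let $\Omega$ have only the nonzero entries $\Omega_{jl}=-\Omega_{lj}=t$. Then Lemma 1 gives

$$\phi(X\Omega)=4t\langle e,v\rangle+2t^2(\|v\|^2-4\|e\|^2)\ge-\eta(1+2t^2).$$

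As this holds for all real $t$,

$$4\|e\|^2\le\|v\|^2+\eta,\qquad 2\langle e,v\rangle^2\le\eta(\|v\|^2+\eta). \tag{18}$$

Let $v^\perp=(-v_2,v_1)$. Set $W_{jl}=\langle e,v^\perp\rangle/\|v\|^2$ if $\|v\|^2>\eta$, and let all other entries of $W$ be zero. Then $W$ is skew-symmetric. Put

$$P_1=-[D_2,W],\qquad P_2=[D_1,W],\qquad G=E-P .$$

The $(j,l)$ entry of the pair $P$ is either zero or the orthogonal projection of $e$ onto $v^\perp$. Thus $\langle P,G\rangle=0$, and (18) gives

$$\|W\|^2\le n^2/2,\qquad \|W\|_2\le n/2,\qquad \|G\|^2\le n^2\eta . \tag{19}$$

*Step 2: Assumption 1.* For symmetric $Z$ and $Z'$, let

$$\chi(Z,Z')=\operatorname{tr}(W[Z,Z'])=-\langle[Z,W],Z'\rangle .$$

This form is antisymmetric. It satisfies $\chi(D_1,Z)=-\langle P_2,Z\rangle$ and $\chi(Z,D_2)=-\langle P_1,Z\rangle$. Since $[M_1,M_2]=[D_1,D_2]=0$, expanding $\chi(M_1,M_2)$ gives

$$\chi(E_1,E_2)=\langle P,E\rangle=\|P\|^2 .$$

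By (17),

$$h(XW)\le\|P\|^2-\chi(E_1,P_2)-\chi(P_1,E_2)=-\|P\|^2+\chi(E_1,G_2)+\chi(G_1,E_2).$$

The last two terms sum to at most $2\|W\|_2\|E\|\|G\|$. Also, $\|P\|^2=\delta-\|G\|^2$, and $h(XW)\ge-\eta\|W\|^2$ by Lemma 1. With (19), we obtain

$$\delta\le\tfrac32n^2\eta+n^2\sqrt{\delta\eta}\le\tfrac32n^2\eta+\tfrac12\delta+\tfrac12n^4\eta .$$

Hence $\delta\le(n^4+3n^2)\eta\le2n^4\eta$.

*Step 3: Assumption 2.* Here (11) is a power series in $\Omega$ alone. The error at $R_X(X\Omega)$ is the squared norm of the off-diagonal part of the pair

$$U^\top M_iU=D_i+U^\top[D_i,U]+U^\top E_iU .$$

Let $r_m$ be the term of degree $m$ in this off-diagonal part. Then $r_0=E$, and $r_1$ is $[D,\Omega]$ plus the off-diagonal part of $[E,\Omega]$. Therefore $\|[D,\Omega]\|\le\|r_1\|+2\|d\|\|E\|\le2\nu$.

The product rule gives $\|[D,\Omega^j]\|\le2j\|d\|^{j-1}\nu$, and $\|d\|^m\|E\|\le\|d\|^{m-1}\nu$. By (11), estimate (10) holds with absolute constants. Lemma 6 and Theorem 1 finish the proof. □

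### 4.3. The Cost of the Subproblems

An exact subproblem can cost as much as an eigenvalue computation, so we now count Hessian-vector products. For the problems of Theorems 2 and 3, each one needs a single product of $A$ with an $n\times p$ matrix. We use the joint Krylov space of Carmon and Duchi [15],

$$\mathcal V_k=\operatorname{span}\{H^ig,\ H^iz_k:0\le i<T\}. \tag{20}$$

Here $g$ and $H$ are the gradient and Hessian at $x_k$, and $z_k$ is a fresh standard Gaussian tangent vector. Forming the model on $\mathcal V_k$ takes at most $2T$ products.

For the Rayleigh quotient, put $\mu_1=\omega=\kappa=1$. Let $L=\lambda_n-\lambda_1>0$. Let $\gamma\ge0$ satisfy $\lambda_{j+1}-\lambda_j\ge\gamma L$, for $j=p$ in the Rayleigh case and for all $j\le\min\{p,n-1\}$ in the Brockett case. The choice $\gamma=0$ is always allowed.

**Theorem 5.** *Consider the problem of Theorem 2 or 3, with its constants $\Gamma$ and $K$. For $\varepsilon,\zeta\in(0,1/2]$ and a sufficiently large $C$, let*

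$$J=\big\lceil CK^2\Gamma\ln(p/\varepsilon)\big\rceil,\qquad T=\Bigg\lceil C\kappa\sqrt{\frac{\Gamma}{\max\{\varepsilon,\gamma\}}}\,\ln\frac{npJ}{\zeta}\Bigg\rceil .$$

*From every starting point, Algorithm 1 with (20) gives $\delta(x_J)\le\varepsilon\mu_1L$ with probability at least $1-\zeta$. It uses at most $2TJ$ Hessian-vector products. For the Rayleigh quotient, this is $O\big(p^{3/2}\max\{\varepsilon,\gamma\}^{-1/2}\big)$ up to logarithmic factors.*

**Proof.** The model (13) is unchanged by shifting $A$, so $|h(d)|\le\mu_1L\|d\|^2$. We first show that

$$h(d)\ge\big(\omega\gamma L/8-C\kappa\delta\big)\|d\|^2 . \tag{21}$$

In the Brockett case, $\Omega$ has zero diagonal and zero trailing block, so $|\Omega|^2\ge\gamma L\|d\|^2$. Then (21) follows from (9), (16) and homogeneity.

In the Rayleigh case, Ky Fan's principle gives $x^\top Ax\le\lambda_p+\delta$ for unit vectors $x$ in the range of $X$. It also gives $u^\top Au\ge\lambda_{p+1}-\delta$ for unit vectors $u$ orthogonal to that range. Hence $a_i\ge\gamma L-2\delta$ in (2), and (21) follows.

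Let $\bar\eta=c\mu_1L\max\{\varepsilon,\gamma\}/(\kappa^2\Gamma)$ with $c$ small. At every iterate with $\delta>\varepsilon\mu_1L$,

$$\text{either}\quad\eta\ge\bar\eta,\quad\text{or}\quad h(d)\ge\bar\eta\|d\|^2\ \text{ for all }d. \tag{22}$$

Indeed, if $\varepsilon\ge\gamma$, the first alternative follows from Assumption 1. If $\gamma>\varepsilon$ and $\eta<\bar\eta$, then $\kappa\delta\le c\omega\gamma L$, and (21) gives the second.

We now verify (6) at such an iterate. Let $\lambda$ be the smallest eigenvalue of $H/2$.

Case I: $\lambda\le-\eta/4$. Then $\eta\ge\bar\eta$ by (22). We use the following result of Kuczyński and Woźniakowski [16, Theorem 4.2]. For a positive definite operator in dimension $m$ and a uniformly distributed starting direction, the largest Rayleigh quotient on the Krylov space of order $T$ is below $(1-\tau)\lambda_{\max}$ with probability at most $1.648\sqrt m\,e^{-(2T-1)\sqrt\tau}$.

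Apply this to $2\mu_1LI-H/2$, with $m\le np$ and $\tau=\bar\eta/(24\mu_1L)$. With conditional probability at least $1-\zeta/J$, the space $\mathcal V_k$ contains a unit vector $d$ with $h(d)\le\lambda+\bar\eta/8\le-\eta/8$. One of $\pm d$ proves (6).

Case II: $\lambda>-\eta/4$. Let $\tilde\phi(d)=\phi(d)+\frac\eta2\|d\|^2$, so that $\min\tilde\phi\le-\eta/2$. By (22), the quadratic part of $\tilde\phi$ has smallest eigenvalue at least $\frac14\max\{\eta,\bar\eta\}$. Its condition number $\chi_0$ is thus at most $2+4\mu_1L/\bar\eta$.

After $T$ steps from zero, conjugate gradients reduce $\tilde\phi-\min\tilde\phi$ by a factor of at most $4e^{-4T/\sqrt{\chi_0}}\le1/2$ [3]. Hence some $d\in\mathcal V_k$ has

$$\phi(d)\le-\tfrac\eta4-\tfrac\eta2\|d\|^2\le-\tfrac\eta4\max\{1,\|d\|^2\}.$$

Lemma 1 on $\mathcal V_k$ gives (6).

By a union bound, with probability at least $1-\zeta$, condition (6) holds at each of the first $J$ iterations at which $\delta>\varepsilon\mu_1L$. Since $\delta(x_0)\le p\mu_1L$, the proof of Theorem 1 with $\varepsilon/p$ in place of $\varepsilon$ gives the claim. □

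### 4.4. Lower Bounds

Parts (a) and (b) below show that neither factor in the bound of Theorem 3 can be dropped. Part (c) uses the familiar effect of a curved valley. It shows that uniform bounds fail for general quadratic functions on the sphere.

**Proposition 1.** *Consider Algorithm 1 with exact subproblems.*

*(a) For the block Rayleigh quotient of $A=\operatorname{diag}(0_p,I_p)$, some run needs at least $p/2$ iterations to halve the error.*

*(b) Let $f(x)=x_3^2$ on the unit sphere in $\mathbb R^3$, with the exponential map, $\Delta_0=\Delta_{\max}=1/2$ and $\theta\le3/4$. If initially $0<|x_3|\le0.4$, every iteration multiplies the error by $(\cos\frac12-2\sin\frac12)^2>0$.*

*(c) Let $f(x)=(x_3-\frac12)^2+\tau^4x_1$ on the same sphere, with $0<\tau\le1/2$, the polar retraction and $\Delta_{\max}\le1$. Starting from $(0,\sqrt3/2,1/2)$, halving the error takes at least $1/(20\tau)$ iterations.*

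**Proof.** (a) Start from $X_0=[e_{p+1},\dots,e_{2p}]$, where the $e_i$ are the coordinate vectors. Suppose that $k<p$, that column $i$ of $X_k$ lies in $\operatorname{span}\{e_i,e_{p+i}\}$, and that it equals $e_{p+i}$ for $i>k$. Choose the columns of $X_\perp$ in the same planes. Then $B_1$, $B_2$ and $F$ are diagonal, and

$$\psi(Y)=2\sum_{i\le k}F_{ii}Y_{ii}+\sum_{l,j}\big((B_2)_{ll}-(B_1)_{jj}\big)Y_{lj}^2 .$$

All quadratic coefficients are at least $-1$, with equality at $(k+1,k+1)$. So some solution of (5) is supported on the first $k+1$ diagonal entries. With this choice, the structure persists by induction. Thus $\delta(X_k)\ge p-k$, while $\delta(X_0)=p$.

(b) Here $\phi_x(d)=(x_3+d_3)^2-x_3^2(1+\|d\|^2)$. The solutions of (5) have $d_3=-x_3$ and $\|d\|=1/2$. The new third coordinate is $(\cos\frac12-2\sin\frac12)x_3\approx-0.081x_3$. The ratio $\rho_k$ exceeds $0.79$, so the radius does not change and the argument repeats.

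(c) All iterates have $f\le0$, so $e=x_3-\frac12$ satisfies $|e|\le\tau^2$. By (7), an accepted step $s$ satisfies

$$0\ge\phi_x(s)=(e+s_3)^2-e^2-ex_3\|s\|^2+\tau^4\big(s_1-\tfrac12x_1\|s\|^2\big).$$

As $\|s\|\le1$, this gives $|e+s_3|\le2\tau^2+\tau\|s\|$. The third coordinate of the next iterate is at least $\frac12-\tau^2$, so

$$\tfrac12+e+s_3\ge\big(\tfrac12-\tau^2\big)\sqrt{1+\|s\|^2}\ge\tfrac12+\tfrac15\|s\|^2-\tfrac32\tau^2 .$$

These two estimates imply $\|s\|\le8\tau$. Since $\min f\le-\frac{\sqrt3}2\tau^4$, halving the error requires the first coordinate to fall from $0$ to $-\sqrt3/4$ or below. This takes at least $\sqrt3/(32\tau)>1/(20\tau)$ steps. □

## 5. Conclusions

With exact Hessians, the exponential or polar retraction, and steps satisfying (5) and (6), RTR-LS approaches the global minimum value at a linear rate from every starting point. This holds for the Rayleigh quotient, for the Brockett cost with distinct positive weights, and for the orthogonal joint diagonalization of two commuting symmetric matrices. For fixed dimensions and weights, the rate, the smallest radius and the number of backtracking steps per iteration have bounds independent of the data. In this setting, that answers the questions of [5] about radius contraction and the amount of backtracking.

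We do not expect the exponents in Theorems 2 and 4 to be sharp, and Proposition 1 does not show that the product $p\ln(1/\varepsilon)$ is attained. Further questions are whether comparable bounds hold for SR1 models, or for plain truncated conjugate gradients from a random start. Joint diagonalization with more than two matrices, with noise, or with $p<n$ is not treated here.
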